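# Neural Networks with Matrix Inputs on Low-Dimensional Sets: The Orthogonal Group Is the Only Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with one hidden layer of neurons $\sigma(u^TXv+b)$ is not a universal approximator. We ask which sets of inputs are responsible. For neurons with weight matrices of rank at most $r$, we find the exact error of best uniform approximation on every compact set of packing dimension less than $r(r+1)/2+1/3$. In particular, the model is dense on such a set if and only if the set contains no copy of the orthogonal group $O(r+1)$.

**Keywords:** neural networks, matrix inputs, best approximation, orthogonal group, mean value theorem, packing dimension.

## 1. Introduction and Motivation

When the inputs of a regression problem are $m\times n$ matrices, a neuron $\sigma(u^TXv+b)$ needs $m+n$ weights instead of $mn$. Daniušis and Vaitkus (2008) built a one-hidden-layer network from such neurons (the MNN model) and showed that it is not universal when $\min(m,n)>1$. Their Proposition 1 is worded for an arbitrary compact set, but its proof concerns the whole matrix space. On a finite set, for instance, the model is dense. Since structured data usually occupy a small part of the matrix space, two questions remain:

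- On which sets of inputs does the model fail?
- On such a set, how large is the error for a given target?

One failure is easy to see. The vector $Rv$ has the same law whether $R$ is a uniformly random rotation of the plane or a uniformly random reflection. Hence every MNN has equal means on the two components of $O(2)$. This is a form of the mean value theorem of Ásgeirsson (1937). John (1938) related that theorem to the two rulings of a hyperboloid, and Cobos and Guilfoyle (2022) extended it to conformal images of the two circles. These works construct identities, but do not classify the identities that an arbitrary, possibly fractal, set can carry.

Lin and Pinkus (1993) described the closed span of ridge functions with prescribed directions on the whole space. Makantasis *et al.* (2021) allowed weights of higher rank and obtained universality by taking the rank large enough to represent every weight. Over finite fields, the smallest subspace trades come from an analogue of the example above (Krotov, 2015), and a partial uniqueness result is known (Pankov, 2015).

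In this article we answer both questions for weights of any rank $r$, on all compact sets up to, and some way beyond, the dimension of $O(r+1)$. The error is half the supremum of the differences between the means of the target on the two components of a copy of $O(r+1)$ in the set. No smoothness or algebraic structure is assumed. For the MNN model the result covers all compact sets of finite length or of packing dimension less than $4/3$, and it is a converse to Ásgeirsson's theorem. Copies of the orthogonal group play the part that closed paths play in the formula of Diliberto and Straus (1951) for sums $g(x)+h(y)$.

## 2. The Model

Fix $1\le r<\min(m,n)$ and a continuous non-polynomial function $\sigma$. Let $S_r$ be the set of all functions

$$\hat y(X)=\sum_{i=1}^N\alpha_i\,\sigma\big(\langle W_i,X\rangle+b_i\big),\qquad \operatorname{rank}W_i\le r, \tag{1}$$

on $\mathbb R^{m\times n}$, where $\langle W,X\rangle=\operatorname{tr}W^TX$. The MNN model is $S_1$.

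A *copy of $O(k)$* is a set

$$G=\{C+PRQ^T:\ R\in O(k)\}, \tag{2}$$

where $P\in\mathbb R^{m\times k}$ and $Q\in\mathbb R^{n\times k}$ have rank $k$. Let $\omega_G$ be the image on $G$ of the signed measure $\det R\,dR$, where $dR$ is the Haar probability measure. By Lemma 1 below, $G$ determines $\omega_G$ up to sign.

Put $d_r=\dim O(r+1)=r(r+1)/2$. We write $\mathcal H^d$ for Hausdorff measure. The packing dimension $\dim_PK$ is the infimum of those $s$ for which $K$ is a countable union of sets of upper box dimension at most $s$. We call a compact set $K$ *$d$-thin* if at least one of the following holds:

- (T1) $\dim_PK<d+1/3$;
- (T2) $K$ is a countable union of sets of finite $\mathcal H^d$ measure.

A $2\times2$ matrix will sometimes be identified with the pair $(z,\zeta)\in\mathbb C^2$ for which it acts on $\mathbb C$ as $t\mapsto zt+\zeta\bar t$. Then

$$\det X=|z|^2-|\zeta|^2,\qquad \langle X,X'\rangle=2\operatorname{Re}(z\bar z'+\zeta\bar\zeta'). \tag{3}$$

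Rotations are the pairs $(e^{i\theta},0)$, and reflections are the pairs $(0,e^{i\theta})$.

## 3. Annihilating Measures

In this section we restate the problem in terms of measures and attach a random pair of matrices to each annihilating measure. All conditional laws are regular. Spaces of compact sets carry the Hausdorff metric, so that the support of a measure is a Borel function of the measure.

### 3.1. *Null Measures*

**Theorem 1** (Leshno *et al.*, 1993). *If $\sigma$ is continuous and not a polynomial, then the functions $\sigma(\lambda t+b)$, $\lambda,b\in\mathbb R$, span a dense subspace of $C(J)$ for every compact $J\subset\mathbb R$.*

Call a compactly supported finite signed measure $\mu$ on $\mathbb R^{m\times n}$ *$r$-null* if

$$\hat\mu(W)=\int e^{i\langle W,X\rangle}d\mu(X)=0\quad\text{whenever }\operatorname{rank}W\le r.$$

Equivalently, its image under $X\mapsto XV$ is zero for every $V\in\mathbb R^{n\times r}$. The property is preserved by transposition. By Theorem 1, $\mu$ annihilates $S_r$ if and only if it is $r$-null.

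We write $H_w=I-2ww^T/|w|^2$ for the reflection in $w^\perp$.

**Lemma 1.** (a) *Let $F\subset\mathbb R^m$ be a subspace of dimension at most $r$. An $r$-null measure carried by a translate of the space of matrices with columns in $F$ is zero.*

(b) *The $r$-null measures carried by a copy $G$ of $O(r+1)$ are exactly the multiples of $\omega_G$.*

*Proof.* (a) Let $\Pi$ be the orthogonal projection onto $F$. On the given translate, $\langle W,X\rangle-\langle \Pi W,X\rangle$ is constant, and $\operatorname{rank}\Pi W\le r$. Hence $\hat\mu\equiv0$.

(b) The map $W\mapsto P^TWQ$ takes the matrices of rank at most $r$ onto the $(r+1)\times(r+1)$ matrices of rank at most $r$. So we may take $G=O(r+1)$. If the columns of $V$ span $w^\perp$, the fibres of $R\mapsto RV$ are the pairs $\{R,RH_w\}$. Thus $\mu$ is $r$-null exactly when every map $R\mapsto RH_w$ changes its sign. Since reflections generate the group, this says that $\det R\,d\mu(R)$ is right invariant. ∎

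### 3.2. *Partners*

Let $\mu$ be $r$-null and *normalized*, that is, of total variation 1. Write $\mu=\varepsilon\nu$ with $\nu=|\mu|$ and $\varepsilon=\pm1$. Let $V=(v_1,\dots,v_r)$ be a standard Gaussian $n\times r$ matrix.

Given $V$, the probability measures $2\mu^+$ and $2\mu^-$ have the same image under $Z\mapsto ZV$. Draw a value from this image. Then draw one matrix from each of the two measures conditioned on that value, independently, and list the two matrices in random order as $X,Y$. Disintegrating jointly over $(V,ZV)$ makes this construction measurable. We call $Y$ a *partner* of $X$.

Each of $X$ and $Y$ has law $\nu$ and is independent of $V$. Moreover,

$$XV=YV,\qquad \varepsilon(Y)=-\varepsilon(X),\qquad (X,V,Y)\overset{d}{=}(Y,V,X). \tag{4}$$

In particular $X\neq Y$. The law of $(X,Y)$ given $V$ depends only on the column space of $V$. We denote by $\Sigma(X)$ the support of the law of $Y$ given $X$. Almost surely $Y\in\Sigma(X)$ and $X\in\Sigma(Y)$.

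**Lemma 2.** *Let $J$ be a Borel map into a standard Borel space with $J(X)=J(Y)$ almost surely. Then the normalized measure $\mu_j=\varepsilon\,\nu(\,\cdot\mid J=j)$ is $r$-null for almost every value $j$.*

*Proof.* Take $U\in\mathbb R^{m\times r}$ and a bounded Borel function $h$. Replacing $X$ by $Y$ changes the sign of the left side of

$$\mathbb E\big[\varepsilon(X)\,h(J(X),V)\,e^{i\langle UV^T,X\rangle}\big]=\mathbb E\big[h(J(X),V)\,\hat\mu_{J(X)}(UV^T)\big].$$

By (4), both sides vanish. Hence almost surely $\hat\mu_{J(X)}(UV^T)=0$ for all rational $U$. Since $V$ is independent of $J(X)$ and has full support, continuity finishes the proof. ∎

The next lemma is the standard covering argument behind probabilistic embedding theorems (compare Barański *et al.*, 2020).

**Lemma 3.** *Let $\mathcal A$ be a set of $p\times N$ matrices of rank at least $k\ge1$, with $\mathcal H^k(\mathcal A)=0$. Then $\bigcup_{L\in\mathcal A}\ker L$ is Lebesgue null.*

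*Proof.* We may assume that the $k$-th singular values are at least some $c>0$. Cover $\mathcal A$ by balls with centres $L_j\in\mathcal A$ and radii $\delta_j$, with $\sum\delta_j^k$ arbitrarily small. A point $x$ of the union with $|x|\le1$ satisfies $|L_jx|\le\delta_j$ for some $j$. For each $j$, such points have measure $O((\delta_j/c)^k)$. ∎

### 3.3. *Stars*

Let $k\ge2$, let $P\in\mathbb R^{m\times k}$ be nonzero, and let $Q\in\mathbb R^{n\times k}$ have rank $k$. Define

$$\begin{aligned}\operatorname{St}(X,P,Q)&=\{X+P(H_w-I)Q^T:\ w\ne0\},\\ G(X,P,Q)&=\{X+P(R-I)Q^T:\ R\in O(k)\}.\end{aligned}$$

We call the first set a *star of order $k$ at $X$*. Every copy of $O(k)$ through $X$ has the second form. If $k=\operatorname{rank}P=2$, the star is the component of that copy which does not contain $X$.

Equivalently, a star of order $k$ is a set

$$\Big\{X+\frac{(A\xi)\,\xi^T}{q(\xi)}:\ \xi\in E\setminus\{0\}\Big\}, \tag{5}$$

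where $E\subset\mathbb R^n$ has dimension $k$, $A\colon E\to\mathbb R^m$ is a nonzero linear map, and $q$ is a definite quadratic form on $E$. To pass from (5) to the first description, change signs so that $q>0$, choose $Q\colon\mathbb R^k\to E$ with $q(Qw)=|w|^2$, and put $P=-AQ/2$.

**Lemma 4.** *If $\operatorname{St}(X,P,Q)\subset\operatorname{St}(X,P',Q')$ and both stars have order $k$, then $P'=\lambda PO$ and $Q'=\lambda^{-1}QO$ for some $\lambda>0$ and $O\in O(k)$. In particular, $G(X,P,Q)=G(X,P',Q')$.*

*Proof.* We have $P(H_w-I)Q^T=-2(Pw)(Qw)^T/|w|^2$. Comparing row spaces when $Pw\ne0$ gives $Q=Q'B$ with $B$ invertible. Comparing the matrices themselves then gives the polynomial identity

$$|Bw|^2\,Pw=|w|^2\,P'Bw.$$

Since $|w|^2$ is irreducible over $\mathbb R$, it divides $|Bw|^2$. Hence $B=\lambda O^T$ and $P'B=\lambda^2P$. ∎

So $G(X,P,Q)$ is a function of $X$ and the star. This function is Borel, because its graph is $\sigma$-compact.

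## 4. Questions about Density

In this section we prove the main result. We will apply two known theorems. The first is a consequence of $C^1$ cell decomposition.

**Theorem 2** (van den Dries, 1998, Chapter 7). *A semialgebraic set $B\subset\mathbb R^p\times\mathbb R^q$ with finite fibres over $\mathbb R^p$ is a finite union of graphs of $C^1$ maps defined on $C^1$ submanifolds of $\mathbb R^p$.*

Such maps are locally Lipschitz. Therefore the part of $B$ lying over an $\mathcal H^k$-null set is $\mathcal H^k$-null.

**Theorem 3** (Eilenberg's inequality; Federer, 1969, 2.10.25). *For a Lipschitz map $\pi$ between Euclidean spaces and $d,k\ge0$, there is a constant $c$ such that every set $A$ satisfies*

$$\int^*\mathcal H^d\big(A\cap\pi^{-1}(y)\big)\,d\mathcal H^k(y)\le c\,\mathcal H^{d+k}(A).$$

Our result is the following.

**Theorem 4.** *Let $K\subset\mathbb R^{m\times n}$ be a $d_r$-thin compact set. Then for every $f\in C(K)$,*

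$$\inf_{\hat y\in S_r}\ \max_{X\in K}|f(X)-\hat y(X)|=\sup_{G\subset K}\Big|\int f\,d\omega_G\Big|, \tag{6}$$

*where $G$ runs over the copies of $O(r+1)$ contained in $K$, and an empty supremum is $0$. In particular, $S_r$ is dense in $C(K)$ if and only if $K$ contains no copy of $O(r+1)$.*

We will show that the possible partners of almost every $X$ form a star, and that $X$ and its partner determine the same copy. We begin with rank one and then obtain the general case from slices of $K$.

### 4.1. *Rank One*

Call two matrices *adjacent* if their difference has rank at most 1. We use two elementary facts.

- (F1) Nonzero matrices $a\xi^T$ and $b\eta^T$ are adjacent if and only if $a\parallel b$ or $\xi\parallel\eta$.
- (F2) If $Z$ is adjacent to $Y_1$ and $Y_2$, and $Y_1-Y_2$ has rank 2, then the column and row spaces of $Z-Y_1$ lie in those of $Y_1-Y_2$.

For $2\times2$ matrices, adjacency is incidence of lines in projective 3-space. Steps 2 and 3 below are a measure-theoretic relative of the regulus arguments used to count such incidences (see Guth, 2016).

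PROPOSITION 1. Let $\mu$ be a normalized 1-null measure on a 1-thin set $K$. Then almost surely $\Sigma(X)$ and $\Sigma(Y)$ are the two components of a copy of $O(2)$.

*Proof.* Here $V$ is a single vector $v$.

*Step 1: partners are adjacent.* Both (T1) and (T2) give $\mathcal H^2(K)=0$. Given $X$, apply Lemma 3 to the matrices of rank at least 2 in $K-X$. Since $(Y-X)v=0$, we get almost surely

$$Y-X=a\xi^T\neq0,\qquad \xi\perp v.$$

In particular, given $X$, the direction of $\xi$ has no atoms.

*Step 2: four partners do not isolate $X$.* Given $X$, let $(v_i,Y_i)$, $i=1,\dots,4$, be independent samples of $(v,Y)$. Let $\mathcal C$ be the set of all matrices adjacent to each of $Y_1,\dots,Y_4$. It is an algebraic set containing $X$, so it has finitely many isolated points. We claim that almost surely $X$ is not one of them.

Assume (T1). The product inequality for packing dimension (Mattila, 1995, Chapter 8) gives $\dim_PK^3\le3\dim_PK<4$, so $\mathcal H^4(K^3)=0$. Condition on $Y_1$. The vector $(v_1,\dots,v_4)$ remains standard Gaussian, because $v_1$ is independent of $Y_1$ and $(v_2,v_3,v_4)$ is independent of $(X,v_1,Y_1)$.

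The tuples $(Y_2,Y_3,Y_4,X)$ for which $X$ is an isolated point of $\mathcal C$ form a semialgebraic set with finite fibres over $(Y_2,Y_3,Y_4)$. By Theorem 2, its part over $K^3$ is $\mathcal H^4$-null. But $(v_1,\dots,v_4)$ lies in the kernel of the block diagonal matrix with blocks $Y_i-X$, which has rank 4. Lemma 3 proves the claim.

Assume (T2), and let $\tau$ be the $\sigma$-finite measure $\mathcal H^1|_K$. By Lemma 3 with $k=1$, the law of $Y$ given $X$ is absolutely continuous with respect to $\tau$. Hence so is $\nu$, and the law of $(X,Y_1,\dots,Y_4)$ is absolutely continuous with respect to $\tau^{\otimes5}$. The event that $X$ is isolated has finite sections in $X$, so it is null by Fubini's theorem.

*Step 3: there are two kinds of points.* Call $X$ *flat* if $\Sigma(X)\subset X+\{a\eta^T:\eta\in\mathbb R^n\}$ for some $a\ne0$. Call it *round* if $\Sigma(X)$ is a star of order 2 at $X$ with $\operatorname{rank}P=2$. These cases exclude each other. We show that almost every $X$ is flat or round.

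Fix a typical $X$ that is not flat and translate it to $0$. Write $Y_i=a_i\xi_i^T$. The $\xi_i$ are almost surely pairwise non-parallel.

Suppose that the direction of $a$ has an atom $a_0$. Its mass is less than 1, so with positive probability $a_1,a_2\parallel a_0$ and $a_3,a_4\nparallel a_0$. Let $Z\in\mathcal C$ be close to $0$. The rank-one matrices $Z-Y_1$ and $Z-Y_2$ are adjacent and have different row spaces. By (F1) they have the same column space, which must be that of $Y_1-Y_2$. Hence $Z=a_0\eta^T$. If $Z\ne0$, then (F1) gives $\eta\parallel\xi_3$ and $\eta\parallel\xi_4$, which is impossible. So $0$ is isolated in $\mathcal C$, contrary to Step 2.

Thus the direction of $a$ has no atoms, and the $a_i$ are also pairwise non-parallel. A matrix of rank one is then adjacent to at most two of the $Y_i$, so every nonzero $Z\in\mathcal C$ has rank 2. By (F2), its column space is $\operatorname{span}(a_i,a_j)$ and its row space is $\operatorname{span}(\xi_i,\xi_j)$ for all $i\ne j$. Such matrices $Z$ exist by Step 2. Therefore all the $Y_i$ and all of $\mathcal C$ have columns in $F=\operatorname{span}(a_1,a_2)$ and rows in $E=\operatorname{span}(\xi_1,\xi_2)$.

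Identify this space of matrices with $\mathbb R^{2\times2}$. The equation $\det(Z-Y_i)=0$ becomes $\operatorname{tr}(Z^{-1}Y_i)=1$. Two different choices of $Z$ give two different linear forms $\ell,\ell'$, and $Y_1,\dots,Y_4$ lie in the affine plane $\{\ell=\ell'=1\}$. The points $Y_1,Y_2,Y_3$ are not collinear, since $(1-t)Y_1+tY_2$ has rank 2 for $t\neq0,1$. So they determine the plane. Fixing typical $Y_1,Y_2,Y_3$, we conclude that this one plane carries the whole law of $Y$ given $X$.

The nonzero bilinear form $(\ell-\ell')(a\xi^T)$ on $F\times E$ vanishes almost surely. It is not a product of two linear forms, because neither direction has atoms. Hence it is nondegenerate, and $a\parallel A\xi$ for a fixed isomorphism $A\colon E\to F$. From $\ell(Y)=1$ we obtain

$$Y=\frac{(A\xi)\xi^T}{q(\xi)},\qquad q(\xi)=\ell\big((A\xi)\xi^T\big).$$

Since $\xi$ spans $E\cap v^\perp$, its direction is uniform in $E$. Since $Y$ is bounded, $q$ has no nontrivial zero. By (5), $X$ is round.

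*Step 4: round points have the required property.* Fix a typical round $X$. Let $G$ be the copy of $O(2)$ determined by its star, and let $\Gamma$ be the component containing $X$. Draw a partner $Z$ of $Y$, using a fresh Gaussian vector $v'$.

Consider the pairs $(Z,Y)$ such that $Y\in\Sigma(X)$ is adjacent to $Z$, and $Z$ is adjacent to at most two points of $\Sigma(X)$. They form a semialgebraic set with finite fibres over $Z$, so its part over $K$ is $\mathcal H^2$-null. The Gaussian vector $(v,v')$ lies in the kernel of the rank 2 block diagonal matrix with blocks $Y-X$ and $Z-Y$. By Lemma 3, such pairs have probability zero. So almost surely $Z$ is adjacent to three points of $\Sigma(X)$.

Write $G$ as in (2), with $\Sigma(X)$ corresponding to the reflections. Two distinct reflections differ by a matrix of rank 2, so (F2) gives $Z=C+PZ_0Q^T$ for some $Z_0=(z,\zeta)$. By (3), $|\zeta-e^{i\theta}|=|z|$ at three points $e^{i\theta}$ of the unit circle. Hence $\zeta=0$ and $|z|=1$, that is, $Z\in\Gamma$.

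Now $\Gamma$ is a star at $Y$, and the condition $Zv'=Yv'$ selects its point with $w\perp Q^Tv'$. So the law of $Z$ given $(X,Y)$ has support $\Gamma$. This means that $\Sigma(Y)=\Gamma$. In particular, $Y$ is round.

*Step 5: almost no point is flat.* By Step 4 and the symmetry (4), $X$ and $Y$ are almost surely of the same kind. For flat $X$, let $J(X)$ be the affine space $X+\{a\eta^T:\eta\in\mathbb R^n\}$. For round $X$, let $J(X)$ be a fixed extra symbol. If both points are flat, both directions $a$ span the column space of $Y-X$. Hence $J(X)=J(Y)$ almost surely. If flat points had positive measure, Lemma 2 would give a nonzero 1-null measure on one of these affine spaces, contrary to Lemma 1(a). ∎

### 4.2. *Slices*

**Lemma 5.** *Let $r\ge2$, and let $\mu$ be a normalized $r$-null measure on a $d_r$-thin set $K$. For almost every $v\in\mathbb R^n$ and almost every value $y$ of $Xv$, the set $K_y=\{Z\in K:Zv=y\}$ is $d_{r-1}$-thin, and $\mu_{v,y}=\varepsilon\,\nu(\,\cdot\mid Xv=y)$ is $(r-1)$-null.*

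*Proof.* Note that $d_r=d_{r-1}+r$. Let $N_v$ be the set of $y$ for which $K_y$ is not $d_{r-1}$-thin. We first show that $\mathcal H^r(N_v)=0$. Under (T2) this follows from Theorem 3.

Under (T1), choose $\dim_PK<s<s'<d_r+1/3$. Write $K$ as a countable union of sets $K'$, each meeting $O(2^{js})$ dyadic cubes of side $2^{-j}$. Call a dyadic cube $B\subset\mathbb R^m$ of that side *heavy* if $\{Z\in K':Zv\in B\}$ meets more than $2^{j(s'-r)}$ of those cubes. There are $O(2^{j(r+s-s')})$ heavy cubes. Since $\sum_j2^{j(s-s')}<\infty$, the points lying in infinitely many heavy cubes form an $\mathcal H^r$-null set. Over every other point, the slice of $K'$ has upper box dimension at most $s'-r<d_{r-1}+1/3$. Thus $\mathcal H^r(N_v)=0$.

Next apply the partner construction to the transposed measure. It gives $Y^*\ne X$ and a Gaussian $m\times r$ matrix $U$, independent of $Y^*$, with $U^T(X-Y^*)=0$. By Fubini's theorem, for almost every $v$ we have $Xv\ne Y^*v$ almost surely. Fix such a $v$ and condition on $Y^*$. The linear maps

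$$U\mapsto U^T(y-Y^*v),\qquad y\in N_v\setminus\{Y^*v\},$$

have rank $r$ and form an $\mathcal H^r$-null set. By Lemma 3, $Xv\notin N_v$ almost surely.

Finally, let $\operatorname{rank}W\le r-1$. For all $u\in\mathbb R^m$,

$$0=\hat\mu(W+uv^T)=\mathbb E\big[e^{iu^TXv}\,\hat\mu_{v,Xv}(W)\big].$$

By uniqueness of Fourier transforms, $\hat\mu_{v,y}(W)=0$ for almost every $y$. It remains to let $W$ run over a countable dense set. ∎

Put $V'=(v_1,\dots,v_{r-1})$, and let $\Sigma(X,V')$ be the support of the law of $Y$ given $(X,V')$. Almost surely $Y\in\Sigma(X,V')\subset\Sigma(X)$, and the same holds with $X$ and $Y$ exchanged.

PROPOSITION 2. Let $\mu$ be a normalized $r$-null measure on a $d_r$-thin set. Then almost surely $\Sigma(X,V')$ and $\Sigma(Y,V')$ are the two components of a copy of $O(2)$.

*Proof.* For $r=1$ this is Proposition 1. For $r\ge2$, condition on $v_1=v$ and $Xv_1=y$. The triple $(X,(v_2,\dots,v_r),Y)$ is then exactly the partner construction of order $r-1$ for $\mu_{v,y}$. Lemma 5 and induction give the result. ∎

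### 4.3. *Arbitrary Rank*

To assemble the stars of order 2 into one star, we need a measurable version of the classical principle that separately rational functions are rational (compare Palais, 1978).

**Lemma 6.** *Let $E$ be a Euclidean space of dimension at least 3. Let $g\colon E\setminus\{0\}\to\mathbb R^m$ be measurable, with $g(t\xi)=g(\xi)/t$ for $t\ne0$ and with $|\xi||g(\xi)|$ essentially bounded. Suppose that on almost every plane through $0$ we have $g(\xi)=A'\xi/q'(\xi)$ almost everywhere, where the injective linear map $A'$ and the definite quadratic form $q'$ depend on the plane. Then $g(\xi)=A\xi/q(\xi)$ almost everywhere, for a nonzero linear map $A$ and a definite quadratic form $q$.*

*Proof.* On almost every affine line, $g$ agrees almost everywhere with a reduced fraction whose numerator has degree 1 and whose denominator has degree 2. Choose coordinates so that this holds on almost every line parallel to each axis.

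We claim that a measurable function $h\colon\mathbb R^N\to\mathbb R$ is almost everywhere rational if, on almost every line parallel to an axis, it agrees almost everywhere with a quotient of polynomials of degree at most 2. The case $N=1$ is trivial. For $N>1$, write $h=h(x,t)$ with $t\in\mathbb R$. By induction and Fubini's theorem we can choose distinct $t_1,\dots,t_5$ with two properties. Each $h(\cdot,t_j)$ is almost everywhere rational, and for almost every $x$ the fraction $p_x/q_x$ representing $h(x,\cdot)$ takes the value $h(x,t_j)$ at $t_j$.

The five equations $\tilde q(t_j)h(\cdot,t_j)=\tilde p(t_j)$ are linear in the six coefficients of polynomials $\tilde p,\tilde q$ of degree at most 2. They have a nonzero solution over the field $\mathbb R(x)$. For almost every $x$, the polynomial $\tilde pq_x-\tilde qp_x$ has degree at most 4 and five roots, so it vanishes. Also $\tilde q\ne0$, since otherwise $\tilde p=0$ too. Thus $h=\tilde p/\tilde q$ almost everywhere, which proves the claim.

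Write $g=\mathbf p/q$ in lowest terms, with $\mathbf p$ a vector of polynomials. The common complex zeros of $\mathbf p$ and $q$ have codimension at least 2. So restriction to a generic line keeps the fraction reduced and preserves the degrees. Hence $\deg\mathbf p=1$ and $\deg q=2$. Letting $t\to\infty$ in $g(\xi)=tg(t\xi)$, we may keep only the leading homogeneous parts. Thus $g=A\xi/q(\xi)$ with $A\ne0$.

Boundedness gives $|A\xi||\xi|\le c|q(\xi)|$ for all $\xi$. If $q$ took both signs, its zeros would span $E$, forcing $A=0$. If $q$ were semidefinite with a zero $\xi_0\ne0$, then $A\xi_0=0$ and $q(\xi_0+t\eta)=t^2q(\eta)$. Letting $t\to0$ would give $A\eta=0$ for all $\eta$. So $q$ is definite. ∎

PROPOSITION 3. Let $\mu$ be a normalized $r$-null measure on a $d_r$-thin set. Then $\Sigma(X)$ is almost surely a star $\operatorname{St}(X,P,Q)$ of order $r+1$. The set $G(X)=G(X,P,Q)$ satisfies $G(X)=G(Y)$ almost surely.

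*Proof.* For $r=1$ this follows from Proposition 1. Let $r\ge2$.

By Proposition 2, $\Sigma(X,V')$ is a star of order 2 at $X$ whose matrix $P$ has rank 2. For almost every $v_r$, exactly one of its points satisfies $Yv_r=Xv_r$. So $Y$ is a function of $X$ and $V$. Since the law of $(X,Y)$ given $V$ depends only on the column space of $V$, this function can be chosen to depend on $V$ only through that space.

Fix a typical $X$ and write $Y-X=D(V)$. By (5), for almost every $V'$ there are a plane $E'\subset\mathbb R^n$, an injective $A'$ and a definite $q'$ such that, for almost every $v$,

$$D(V',v)=\frac{(A'\xi)\xi^T}{q'(\xi)},\qquad \mathbb R\xi=E'\cap v^\perp. \tag{7}$$

*Step 1: the rows lie in a fixed space of dimension $r+1$.* Take independent Gaussian vectors $v_0,\dots,v_r$. Let $\xi_i$ span the row space of $D$ evaluated at all of them except $v_i$. Then $\xi_i\perp v_j$ for $j\ne i$, while $\xi_i^Tv_i\ne0$ almost surely by independence. So $E=\operatorname{span}(\xi_0,\dots,\xi_r)$ has dimension $r+1$.

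Replace $v_0$ by an independent sample. This does not change $\xi_0$. For $i\ge1$, apply (7) with $V'=(v_j)_{j\ne0,i}$. It shows that $\xi_0$, the old $\xi_i$ and the new $\xi_i$ lie in one plane. Hence $E$ does not change. By symmetry, resampling any one $v_j$ leaves $E$ unchanged, so $E$ is almost surely constant. Since $D(V)V=0$, comparison of dimensions also gives $E'=E\cap(V')^\perp$ in (7).

*Step 2: the partners form a star.* By (7), $D(V)$ is almost surely unchanged when the $E^\perp$-component of one column is resampled. So it is almost everywhere a function of the projection of $V$ onto $E$. It is also invariant under $V\mapsto VB$ for $B\in GL(r)$. By Fubini's theorem it is therefore almost everywhere a function of the line $\mathbb R\xi=E\cap V^\perp$.

Thus $D(V)=g(\xi)\xi^T$. By (7) and the boundedness of $D$, the function $g$ satisfies the hypotheses of Lemma 6. By that lemma and (5), $\Sigma(X)$ is a star of order $r+1$, and

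$$Y=X+P(H_w-I)Q^T,\qquad w\perp Q^Tv_1,\dots,Q^Tv_r. \tag{8}$$

*Step 3: the stars at $X$ and $Y$ determine the same set.* Condition on $X$ and on the column space of $V$. This fixes $Y$ and the direction of $w$. The columns of $V'$ span a uniformly random hyperplane of that column space. So the law of the plane $L=(Q^TV')^\perp\subset\mathbb R^{r+1}$ has full support among the planes containing $w$. By (8),

$$\Sigma(X,V')=\{X+P(H_x-I)Q^T:\ x\in L\setminus\{0\}\}.$$

This is the star of order 2 obtained by restricting $P$ and $Q$ to $L$. By Lemma 4, the copy of $O(2)$ in Proposition 2 is the one given by these restrictions. Its other component corresponds to the rotations $H_wH_x$ of $L$. Hence

$$\Sigma(Y,V')=\{Y+PH_w(H_x-I)Q^T:\ x\in L\setminus\{0\}\}.$$

For almost every $L$ this set lies in the closed set $\Sigma(Y)$. Therefore $\operatorname{St}(Y,PH_w,Q)\subset\Sigma(Y)$. Since $Y$ has the same law as $X$, the set $\Sigma(Y)$ is itself a star of order $r+1$ at $Y$. Lemma 4 gives $G(Y)=G(Y,PH_w,Q)=G(X)$. ∎

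*Proof of Theorem 4.* By the Hahn–Banach theorem, the left side of (6) is the supremum of $|\int f\,d\mu|$ over the normalized $r$-null measures on $K$, or $0$ if there are none. By Lemma 1(b), these include $\omega_G$ for every copy $G\subset K$.

Conversely, let $\mu$ be such a measure. By Proposition 3 and Lemma 2, it is an average of normalized $r$-null measures $\mu_G$, each carried by $K\cap G$ for a set $G=G(X,P,Q)$ of order $r+1$. Lemma 1(a) forces $\operatorname{rank}P=r+1$, so $G$ is a copy of $O(r+1)$. Lemma 1(b) then gives $\mu_G=\pm\omega_G$. This measure has support $G$, and $K$ is closed, so $G\subset K$. Hence $|\int f\,d\mu|$ is at most the right side of (6). ∎

## 5. Examples

In this section we apply Theorem 4 to manifolds and show that a restriction on the dimension is necessary. In the last two examples $r=1$ and $m=n=2$, and we use the coordinates (3).

### 5.1. *Connected Manifolds*

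The class $S_r$ is dense on every compact connected $C^1$ submanifold $K$ of dimension at most $r(r+1)/2$, with or without boundary, whatever $m$ and $n$ are.

Indeed, $K$ satisfies (T2). If it contained a copy $G$ of $O(r+1)$, the two would have the same dimension. After an open collar is attached to the boundary of $K$, invariance of domain makes $G$ open and closed in a connected manifold. This is impossible, because $G$ has two components.

### 5.2. *The Formula Fails in Dimension Two*

Let $K$ be the union of the three disjoint sets

$$T=\{|z|=|\zeta|=1\},\qquad K_1=\{|z|\le1,\ \zeta=0\},\qquad K_2=\{z=0,\ 1\le|\zeta|\le2\},$$

and let $f\in C(K)$ be the indicator of $T$.

Take independent uniform angles $\theta,\phi$ and put $s=e^{i\theta}+e^{i\phi}$. Let $X_1=(e^{i\theta},e^{i\phi})$. Let $X_2=(s,0)$ if $|s|\le1$, and $X_2=(0,s)$ otherwise. A matrix $W$ of rank one has two coordinates of the same modulus $\rho$. By rotation invariance, both $\langle W,X_1\rangle$ and $\langle W,X_2\rangle$ have the law of $2\rho\operatorname{Re}s$. Since $f(X_1)=1$ and $f(X_2)=0$, the left side of (6) is at least $1/2$.

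The two components of a copy (2) are ellipses with a common centre $C$. Their planes are orthogonal for the quadratic form $\det$, and $\det(X-C)$ takes opposite constant values on them. So if one component lies in $\{\zeta=0\}$, it is a circle with some centre $(c,0)$ and radius $\rho$, and the other is $\{(c,\zeta):|\zeta|=\rho\}$. The second lies in $T$ only if $|c|=\rho=1$. The first then contains points of modulus 0 and 2, so it does not lie in $K_1$. The same argument applies to $K_2$.

Thus no copy in $K$ has exactly one component in $T$, and the right side of (6) is $0$.

### 5.3. *The Density Criterion Fails in Dimension Three*

Let $K$ be the ellipsoid $\{p=0\}$, where

$$p=1-|z|^2-2|\zeta|^2=1-\tfrac34\langle X,X\rangle+\tfrac12\det X.$$

Put $\Box=\Delta_z-\Delta_\zeta$. Direct differentiation gives $\Box(p\operatorname{Re}z)=0$. So the distribution $\mu=\Box\big(\max(p,0)\operatorname{Re}z\big)$ is a finite measure on $K$. Its Fourier transform is $\det W$ times a nonzero entire function. Hence $\mu$ is nonzero and 1-null, and $S_1$ is not dense in $C(K)$.

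On the other hand, $\omega_G$ annihilates affine functions and squares of matrix entries. For every copy (2) we therefore have $\int p\,d\omega_G=\frac12\det P\det Q\ne0$. So $K$ contains no copy of $O(2)$.

For the MNN model, formula (6) thus holds below packing dimension $4/3$ and can fail in dimension $2$. We have not determined the exact threshold between these values, nor whether packing dimension can be replaced by Hausdorff dimension in (T1).
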